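# The Exact Privacy of Grid Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Grid search runs each of $k$ private training configurations once and releases the best run. Most privacy analyses of hyper-parameter tuning treat a different procedure, which repeats one randomized algorithm. We ask whether trying $k$ different candidates leaks more than repeating a single one $k$ times.

The answer depends on the shape of the privacy loss. For Gaussian differential privacy, and whenever the privacy loss has a log-concave density, the two worst cases coincide. Both equal the leakage from revealing the smallest and the largest of the $k$ privacy losses. Among smooth positive loss densities, log-concavity is also necessary once $k\ge3$.

For $(\varepsilon_0,\delta_0)$-DP candidates we give the optimal guarantee in closed form, and grid search can be strictly less private than repetition. The best earlier bounds for grid search were composition, or bounds tight only up to constant factors.

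## I. Introduction

A private model is usually the best of several private training runs. Liu and Talwar [2] and Papernot and Steinke [3] showed that this selection is cheap if the configurations are drawn independently and the number of runs is random and secret. Xiang, Wang, Wang and Wang [1] sharpened the analysis using $f$-DP. They also audited it with an adversary who controls the score function, and found that the choice of score affects the leakage.

**Motivations.** The analysis and the idealized audit in [1] both use the fact that the runs are identically distributed. In a grid search they are not. The score may treat each configuration differently, so the adversary chooses $k$ orderings of the outputs and also how they interleave. This suggests a question that, to our knowledge, has not been posed:

> Does selecting among $k$ different private candidates leak more than selecting among $k$ runs of one candidate with the same guarantee?

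**This work.** Our contributions are as follows.

**1) For Gaussian candidates, different candidates cost nothing extra (Section IV-A).** We find the exact privacy of grid search for every $k$ and every log-concave privacy loss. It equals that of repetition and is given by a one-dimensional integral. We also identify a worst-case score.

**2) Log-concavity is the dividing line (Section IV-B).** If a smooth positive loss density is not log-concave, grid search is strictly less private than repetition for every $k\ge3$.

**3) An optimal selection theorem for $(\varepsilon_0,\delta_0)$-DP (Section IV-C).** This is the counterpart for selection of the optimal composition theorem [9].

Section V derives the limiting guarantee for large grids and the exact membership advantage when budgets are unequal.

## II. Background

### A. Differential Privacy

Datasets are adjacent if they differ by adding or removing one record. A mechanism is $(\varepsilon,\delta)$-DP if $\Pr_{X'}[S]-e^\varepsilon\Pr_X[S]\le\delta$ for all adjacent $X,X'$ and all output events $S$. The least valid $\delta$ at $\varepsilon=0$ is the *membership advantage*.

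The trade-off function $T(P,Q)(\alpha)$ is the least type II error of a test of $P$ against $Q$ with type I error at most $\alpha$. A mechanism $\mathcal M$ is $f$-DP if $T(\mathcal M(X),\mathcal M(X'))\ge f$ for all adjacent $X,X'$ [8].

**Definition 1 (Models).** A *model* of $f$ is a pair $(P,Q)$ on $\mathbb R$ with $T(P,Q)=f$, whose densities satisfy $q(z)=p(-z)$ and have nondecreasing ratio $q/p$. It is a *loss model* if also $q(z)=e^zp(z)$, and $p$ is positive inside an interval and zero outside it. In a loss model, $z$ is the privacy loss.

Gaussian DP ($\mu$-GDP) has the loss model $P=\mathcal N(-\mu^2/2,\mu^2)$, $Q=\mathcal N(\mu^2/2,\mu^2)$, whose density is log-concave.

For $(\varepsilon_0,\delta_0)$-DP with $\varepsilon_0>0$, put
$$r=\frac{e^{\varepsilon_0}}{1+e^{\varepsilon_0}},\qquad \bar r=1-r.$$
A model is obtained by letting $p$ equal $\delta_0$, $(1-\delta_0)r$ and $(1-\delta_0)\bar r$ on $(-2,-1)$, $(-1,0)$ and $(0,1)$ respectively. This is randomized response [9] with each atom spread over an interval.

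### B. Private Hyper-parameter Tuning

**Problem formulation.** There are $k\ge2$ candidates $\mathcal M_1,\dots,\mathcal M_k$, each $f$-DP. A score $g(i,y)$ depends on the data only through the output $y$. Thus a private validation set must be counted as part of the candidate.

**Related work on randomized selection.** The bounds of [1]–[4] repeat a base algorithm a random number of times. Those of [5], [6] drop candidates at random. None of them gives a tight guarantee for a fixed grid. For example, the bound of [1, Theorem 3] is infinite for Gaussian DP when the number of runs is a constant $k\ge2$.

**Related work on one-shot selection.** For $\varepsilon_0$-DP candidates each run once, Liu and Talwar [2, Appendix B.1] show that the pure guarantee can be as bad as $k\varepsilon_0$. They also show that $\varepsilon=\Omega(\varepsilon_0\log(1/\delta))$ is needed. The closest work to ours is by Cohen and Lyu [7, Theorem I.1], who match this order by target charging. Their method also allows approximate DP candidates. We borrow their view of selection as a sweep through the scores in decreasing order.

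**Focus of this paper.** We seek exact worst cases. For $\varepsilon\ge0$, let $\delta^{\rm grid}(\varepsilon)$ be the least $\delta$ such that Algorithm 1 below is $(\varepsilon,\delta)$-DP for all $f$-DP candidates and all scores.

Define $\delta^{\rm rep}(\varepsilon)$ in the same way for *repetition*, which runs one $f$-DP algorithm $k$ times and releases the best output without its position in the sequence. That algorithm may choose and report a random configuration. Repetition is therefore the protocol of [1, Algorithm 2] with exactly $k$ runs.

## III. Grid Search and Its Adversary

### A. The Protocol

> **Algorithm 1: Grid search**
> 1. Independently compute $y_i\gets\mathcal M_i(X)$ for $i=1,\dots,k$.
> 2. Let $i^*$ maximize $g(i,y_i)$, with ties going to the smallest index.
> 3. Output $(i^*,y_{i^*})$.

By conditioning, an upper bound for Algorithm 1 covers every data-independent way of choosing $k$ configurations, including sampling without replacement.

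### B. A Separating Example

**Example 1.** Three candidates each output an $\varepsilon_0$-DP randomized response bit $x_i$. The bit equals $1$ with probability $\bar r$ on $X$ and $r$ on $X'$. Assign the following scores.

| Candidate | Score if $x_i=0$ | Score if $x_i=1$ |
|---|---|---|
| 1 | 0 | 5 |
| 2 | 4 | 1 |
| 3 | 3 | 3 |

The winner's bit is $x_1\vee(x_2\wedge x_3)$, which gives advantage $(r-\bar r)(1+r\bar r)$. Theorem 3 shows that repetition never exceeds $r-\bar r$. So different candidates can leak more.

### C. Reduction to Peeling a Box

Fix a model $(P,Q)$ of $f$. For $D\subseteq\mathbb R^k$ put
$$\Psi(D)=Q^k(D)-e^\varepsilon P^k(D).$$
For nondecreasing real functions $s_1,\dots,s_k$ put
$$D(s)=\{z:\ \max_i s_i(z_i)+\min_i s_i(z_i)>0\}.$$
Here $|s_i|$ plays the role of the score, and the sign of $s_i$ is the adversary's guess if run $i$ wins.

Call $D(s)$ a *peeling set* if each $s_i$ takes finitely many values, all nonzero, and different $s_i$ share no absolute value. Such a set is built by visiting the values in decreasing order of magnitude, starting from the box $\mathbb R^k$. A positive value of $s_i$ cuts a slab from the top of side $i$ and adds it to $D$. A negative value cuts a slab from the bottom and discards it.

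Let $\Delta_k(\varepsilon)$ be the supremum of $\Psi(D)$ over sets $D$ determined by $(\min_i z_i,\max_i z_i)$.

**Lemma 1 (Reduction, proof in Appendix A).**

(a) $\delta^{\rm grid}(\varepsilon)$ is the supremum of $\Psi$ over peeling sets.

(b) $\delta^{\rm rep}(\varepsilon)\le\Delta_k(\varepsilon)$.

(c) If the $|s_i(z_i)|$ are almost surely distinct, then $\delta^{\rm grid}(\varepsilon)\ge\Psi(D(s))$. If also $s_1=\dots=s_k$, then $\delta^{\rm rep}(\varepsilon)\ge\Psi(D(s))$.

In a loss model, define
$$L([B,A])=\log\frac{Q([B,A])}{P([B,A])},\qquad \Gamma(B,A)=A+B+(k-2)L([B,A]),$$
with $L([B,B])=B$. If the support is bounded, project $B$ and $A$ onto it before evaluating $L$.

**Lemma 2 (The symmetric attack, proof in Appendix A).** In a loss model, for each $\ell\ge0$ there is a unique interval $[B_\ell,A_\ell]$ of length $\ell$ with $\Gamma(B_\ell,A_\ell)=\varepsilon$. These intervals are strictly nested and exhaust $\mathbb R$. The score that assigns $\ell$ to both $A_\ell$ and $B_\ell$ attains $\Delta_k(\varepsilon)$. Hence
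$$\delta^{\rm rep}(\varepsilon)=\Delta_k(\varepsilon)\le\delta^{\rm grid}(\varepsilon).$$

## IV. Exact Privacy Results

### A. Gaussian and Other Log-concave Losses

**Theorem 1 (Grid search equals repetition, proof in Appendix B).** If $f$ has a loss model with log-concave $p$, then for all $k\ge2$ and $\varepsilon\ge0$,
$$\delta^{\rm grid}(\varepsilon)=\delta^{\rm rep}(\varepsilon)=\Delta_k(\varepsilon).$$

Equivalently, the optimal trade-off function of grid search is that of testing $P^k$ against $Q^k$ from the minimum and the maximum alone. This uses the equivalence between a symmetric $f$-DP guarantee and its family of $(\varepsilon,\delta)$ guarantees [8]. The result can therefore be composed with other $f$-DP guarantees.

> **Algorithm 2: Exact accountant**
> 1. For $A>\varepsilon/k$, find by bisection the point $B(A)<A$ with $\Gamma(B(A),A)=\varepsilon$.
> 2. With $I_A=[B(A),A]$, output
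> $$\Delta_k(\varepsilon)=k\int_{\varepsilon/k}^{\infty}\Big(q(A)\,Q(I_A)^{k-1}-e^\varepsilon p(A)\,P(I_A)^{k-1}\Big)\,dA .$$

**Intuitive explanation.** Suppose the adversary swaps a thin top cut on side $i$ with a thin bottom cut on side $j$. The guess changes only along the edge where the two slabs meet. The attack is therefore stationary when all such edges have privacy loss exactly $\varepsilon$, as they do for the cubes $[B_\ell,A_\ell]^k$.

Stationarity does not imply optimality, as Theorem 2 shows. To prove optimality, we interrupt an arbitrary attack and finish it along a balanced family of boxes. Log-concavity implies that a later interruption never gives a larger value.

### B. Log-concavity Is Necessary

**Theorem 2 (Converse, proof in Appendix C).** Let $k\ge3$, and let $f$ have a loss model whose density is smooth and positive on $\mathbb R$. If $p$ is not log-concave, then $\delta^{\rm grid}(\varepsilon)>\delta^{\rm rep}(\varepsilon)$ for some $\varepsilon>0$.

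### C. Candidates with $(\varepsilon_0,\delta_0)$-DP

**Theorem 3 (Optimal selection, proof in Appendix D).** For $(\varepsilon_0,\delta_0)$-DP candidates,
$$\delta^{\rm grid}(\varepsilon)=1-(1-\delta_0)^k\big(1-V_k(\varepsilon)\big).$$
With $n=\lfloor\varepsilon/\varepsilon_0\rfloor$, we have $V_k(\varepsilon)=0$ if $n\ge k$. Otherwise, with $m=\lfloor(k-n)/2\rfloor$,
$$V_k(\varepsilon)=\frac{1-(r\bar r)^m}{1-r\bar r}\big(r^{n+2}-e^\varepsilon\bar r^{\,n+2}\big)+\mathbf 1_{\{k-n\text{ odd}\}}\,(r\bar r)^m\big(r^{n+1}-e^\varepsilon\bar r^{\,n+1}\big).$$
When $\delta_0=0$, repetition has $\delta^{\rm rep}(0)=r-\bar r$ for every $k$.

Letting $k\to\infty$, the best of any number of $\varepsilon_0$-DP candidates is
$$\Big(n\varepsilon_0,\ \frac{r^n(r-\bar r)}{1-r\bar r}\Big)\text{-DP}$$
for each integer $n\ge0$, and this $\delta$ is optimal. For instance, any grid of $0.1$-DP candidates is $(1.4,10^{-5})$-DP.

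At $\varepsilon=0$, a large grid has $1/(1-r\bar r)$ times the advantage of repetition. This ratio tends to $4/3$ as $\varepsilon_0\to0$. That limit is the known maximal average sensitivity of nested canalizing Boolean functions, conjectured in [10] and proved in [11]. The alternating lists in our proof also appear there.

### D. Significance Statement

**The Gaussian bound is attained by DP-SGD.** With the empty dataset and the gradient canary of [1, Section VI-A], full-batch DP-SGD exposes exactly a Gaussian shift. Theorem 1 is thus tight for DP-SGD with a manipulated score. For subsampled DP-SGD it gives an upper bound whenever each run is certified $\mu$-GDP.

For a fixed number of runs, Lemma 2 also answers the question in [1] of which score leaks the most. That score is V-shaped in the privacy loss, whereas the idealized audit in [1] uses an increasing score.

**Comparison with composition.** For $k=2$, the minimum and maximum determine the total loss. So in the worst case, releasing the better of two runs is exactly as costly as releasing both. For Gaussian candidates and $k\ge3$, Theorem 1 is strictly stronger than the composition guarantee of $\sqrt k\,\mu$-GDP.

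## V. Further Consequences

### A. Large Grids and Unequal Budgets

**Corollary 1 (Large grids, proof in Appendix E).** Suppose the candidates are $\mu_k$-GDP and $\mu_k\sqrt{2\log k}\to\lambda\in(0,\infty)$. Then
$$\delta^{\rm grid}(\varepsilon)\ \longrightarrow\ \tanh(\lambda/2)\,\exp\Big(-\frac{\varepsilon}{e^\lambda-1}\Big).$$

For a fixed target $(\varepsilon,\delta)$, the largest admissible budget per run is therefore $(\lambda+o(1))/\sqrt{2\log k}$, where $\lambda$ makes the limit equal to $\delta$. The order $1/\sqrt{\log k}$ can be extracted from [7]; the corollary supplies the exact constant.

**Corollary 2 (Unequal budgets, proof in Appendix E).** Let candidate $i$ be $\mu_i$-GDP, with loss model $(P_i,Q_i)$. The worst-case membership advantage of grid search is
$$\sum_{i=1}^k\int_0^\infty\big(q_i(x)-p_i(x)\big)\prod_{j\ne i}P_j([-x,x])\,dx .$$
It is attained by scoring each run by its absolute privacy loss.

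The same ranking is used for a different purpose in one-run auditing [14].

### B. Lessons Learned and Open Problems

For Gaussian candidates, sampling configurations independently does not improve the worst case at a fixed $k$. Hiding a random number of runs can still help, since in Corollary 1 the parameter $\varepsilon$ grows linearly in $\log(1/\delta)$.

We leave two problems open:

1. What is the exact guarantee for unequal Gaussian budgets when $\varepsilon>0$?
2. Does Theorem 1 extend to a secret, random number of configurations drawn without replacement?

## VI. Conclusion

We determined the privacy of grid search for log-concave privacy losses and for $(\varepsilon_0,\delta_0)$-DP candidates. In the first case it equals the privacy of repetition, and only the two extreme losses matter. In the second, an adversary can gain by treating the candidates differently, and the optimal guarantee has a closed form.

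## VII. Ethics Considerations

This work is theoretical and involves no data or experiments. The attacks serve only to show that the guarantees cannot be improved.

## Appendix: Proofs

### A. Proofs of Lemmas 1 and 2

*Proof of Lemma 1.* **(c)** Let every candidate sample from $P$ on datasets of even size and from $Q$ on datasets of odd size, as in [1, Example 1]. This is $f$-DP because the model is symmetric. Use the scores $|s_i|$ and the event that the winner has $s_i>0$. This event is $D(s)$ almost surely.

**(a)** The lower bound follows from (c). For the upper bound, fix $X$, $X'$ and an event $S$.

Map the scores increasingly into $(1,2)$. Then replace the score $t$ of candidate $i$ by $\lfloor nt\rfloor/n-i/(2kn)$. For each realization, the winner is unchanged once $n$ is large. By dominated convergence, we may assume that scores are positive, take finitely many values, and never tie across candidates.

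Let $W_i$ be the score of run $i$ if $(i,y_i)\in S$, and minus that score otherwise. The output lies in $S$ exactly when $\max_iW_i+\min_iW_i>0$. This event is increasing in every $W_i$.

With $w$ ranging over the possible values of $W_i$, define
$$s_i(z)=\max\{w:\ P([z,\infty))\le\Pr\nolimits_X[W_i\ge w]\}.$$
Then $\{s_i\ge w\}$ is the largest upper half-line of $P$-measure $\alpha=\Pr_X[W_i\ge w]$. By the Neyman–Pearson lemma, its $Q$-measure is $1-f(\alpha)$. By $f$-DP, this is at least $\Pr_{X'}[W_i\ge w]$.

Thus under $X$, the variable $W_i$ has the law of $s_i(z)$ with $z\sim P$. Under $X'$ it is stochastically dominated by $s_i(z)$ with $z\sim Q$. Independence gives
$$\Pr\nolimits_{X'}[S]-e^\varepsilon\Pr\nolimits_X[S]\le\Psi(D(s)).$$

**(b)** By exchangeability, we may break ties uniformly at random. Repeat the argument with scores $(\lfloor nt\rfloor+U)/n$, where $U$ is a fresh uniform variable on $[0,1]$, and let $w$ range over $[-3,3]$. The $W_i$ are now identically distributed, so all $s_i$ are equal. Hence $D(s)$ is determined by the minimum and the maximum. ∎

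*Proof of Lemma 2.* Under $P^k$, the pair $(\min,\max)$ has density $k(k-1)p(B)p(A)P([B,A])^{k-2}$, and similarly under $Q^k$. Its log-likelihood ratio is therefore $\Gamma$, so $\Delta_k(\varepsilon)=\Psi(\{\Gamma>\varepsilon\})$. Integrating out the minimum gives Algorithm 2.

The function $L$ is continuous and nondecreasing in both endpoints. So $\Gamma$ is continuous and increases at rate at least $1$ in each argument. It follows that $[B_\ell,A_\ell]$ exists and is unique, that $A_\ell$ increases continuously to $\infty$, and that $B_\ell$ decreases continuously to $-\infty$.

Set $s(A_\ell)=\ell$ and $s(B_\ell)=-\ell$. By monotonicity of $\Gamma$, for $B\le A$ we have $s(A)+s(B)>0$ if and only if $\Gamma(B,A)>\varepsilon$. Now apply Lemma 1(b) and 1(c). ∎

### B. Proof of Theorem 1

Comparing trajectories through Stokes' theorem is classical in optimal control [12]. The work here lies in constructing a surface on which the relevant two-form has a sign.

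**Setup.** Let $p_1,\dots,p_k$ be smooth positive functions on $\mathbb R$ with $(\log p_i)''<0$. They need not be equal or normalized. Put $q_i=e^zp_i$, and define $P_i,Q_i,L_i$ as before. The signed measure $\Psi$ has density $(e^{\sum_i z_i}-e^\varepsilon)\prod_ip_i(z_i)$. Fix a compact box $K^0$ that meets the hyperplane $H=\{\sum_iz_i=\varepsilon\}$.

For a box $K=\prod_i I_i$ with $I_i=[B_i,A_i]$, define
$$F_i=\frac{\partial\Psi(K)}{\partial A_i},\qquad \omega=\sum_iF_i\,dA_i .$$
Along a Lipschitz path of growing boxes, $\int\omega$ is the $\Psi$-mass of the points that enter through a top face. This follows from Fubini's theorem and the substitution $z_i=A_i$.

Differentiating $\Psi(K)=\prod Q_i(I_i)-e^\varepsilon\prod P_i(I_i)$ gives $d\omega=\sum_{i\ne j}G_{ij}\,dA_i\wedge dB_j$, where
$$G_{ij}=p_i(A_i)p_j(B_j)\prod_{l\ne i,j}P_l(I_l)\cdot\Big(e^{A_i+B_j+\sum_{l\ne i,j}L_l(I_l)}-e^\varepsilon\Big).\tag{1}$$

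Each $L_i$ is smooth on $\{B\le A\}$. For a nondegenerate interval $I=[B,A]$ with $c=L_i(I)$, its partial derivatives are
$$\kappa_i^+=\partial_AL_i=\frac{p_i(A)}{P_i(I)}\big(e^{A-c}-1\big),\qquad \kappa_i^-=\partial_BL_i=\frac{p_i(B)}{P_i(I)}\big(1-e^{B-c}\big).\tag{2}$$
Both are positive, and both equal $1/2$ on degenerate intervals.

**Step 1: what log-concavity provides.**

**Lemma 3.** For $a,b>0$ there is $\theta\in(0,1)$, depending only on $a$ and $b$, with the following property. Let $I=[B,A]\subseteq[c-b,c+a]$, where $c=L_i(I)$.

- If $A=c+a$, then $\kappa_i^+<\theta$.
- If $B=c-b$, then $\kappa_i^-<1-\theta$.

In particular, $\kappa_i^++\kappa_i^-<1$ on every nondegenerate interval.

*Proof.* We use a standard sign-change argument [13]. By the intermediate value theorem, there is a probability density $\rho_0(z)=Ce^{\gamma z}$ on $[-b,a]$ with $\int e^z\rho_0=1$. Put $\theta=\rho_0(a)(e^a-1)$. The derivative of $\rho_0(z)(e^z-1)$ integrates to $1$ over $[-b,a]$, so $\rho_0(-b)(1-e^{-b})=1-\theta$.

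Let $\rho(z)=p_i(z+c)\mathbf 1_I(z+c)/P_i(I)$. This is also a probability density on $[-b,a]$ with $\int e^z\rho=1$. By log-concavity, $\{\rho\ge\rho_0\}$ is a closed interval.

Suppose that interval were $[z_0,a]$ or $[-b,z_0]$. Then $(\rho-\rho_0)(e^z-e^{z_0})$ would have constant sign and integral zero. So $\rho=\rho_0$ almost everywhere, contradicting strict log-concavity. Hence $\rho<\rho_0$ at both $a$ and $-b$, and (2) gives the two bounds. For the last claim, take $a=A-c$ and $b=c-B$. ∎

**Step 2: balanced sub-boxes.**

**Lemma 4.** Let $\bar K=\prod[\bar B_i,\bar A_i]\subseteq K^0$ meet $H$, and let $\ell>0$. There are unique $a,b>0$ and $c_i\in[\bar B_i,\bar A_i]$ such that
$$I_i=[\bar B_i,\bar A_i]\cap[c_i-b,c_i+a],\quad c_i=L_i(I_i),\quad a+b=\ell,\quad \sum_ic_i+a-b=\varepsilon.\tag{3}$$
They are locally Lipschitz in $(\bar K,\ell)$. The *balanced sub-box* $\bar K_\ell=\prod I_i$ equals $\bar K$ for all large $\ell$, uniformly in $\bar K$.

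*Proof.* Fix $a,b\ge\eta>0$ and consider the map
$$c\mapsto L_i\big([\bar B_i,\bar A_i]\cap[c-b,c+a]\big).$$
Extend it to $\mathbb R$ by first projecting $c$ onto $[\bar B_i,\bar A_i]$. Wherever an endpoint of the intersection moves with $c$, the intersection has length at least $\eta$. By Lemma 3 and compactness, the map is a contraction, uniformly in the parameters. Its fixed point $c_i(a,b)$ is therefore locally Lipschitz in all parameters. It is nondecreasing in $a$ and nonincreasing in $b$.

Consequently
$$\sum_ic_i(a,\ell-a)+2a-\ell-\varepsilon$$
increases at rate at least $2$ in $a\in(0,\ell)$.

As $a\downarrow0$, we have $A_i-L_i(I_i)\le a\to0$, which forces $|I_i|\to0$ by compactness. Since $b\to\ell>0$, eventually $B_i=\bar B_i$, and so $c_i\to\bar B_i$. The expression tends to $\sum\bar B_i-\varepsilon-\ell$, which is negative because $\bar K$ meets $H$. Symmetrically, its limit as $a\uparrow\ell$ is $\sum\bar A_i-\varepsilon+\ell>0$. Hence it has a unique root, which is locally Lipschitz.

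Finally, $|a-b|=|\sum c_i-\varepsilon|$ is bounded. So for large $\ell$, both $a$ and $b$ exceed the diameter of $K^0$. ∎

Call the top of side $i$ *free* if $A_i=c_i+a$, and *pinned* otherwise. Call its bottom free if $B_i=c_i-b$, and pinned otherwise. Let $x_i=\kappa_i^+$ if the top is free and $x_i=0$ otherwise. Define $y_i$ in the same way from $\kappa_i^-$ and the bottom. All sides share the same $a$ and $b$, so Lemma 3 gives
$$x_i+y_j<1\qquad\text{for all } i,j.\tag{4}$$

Derivative identities below hold almost everywhere. We use the fact that two Lipschitz functions have the same derivative at almost every point where they agree.

**Step 3: the key inequality.** Fix $\bar K$ and write a prime for $\partial_\ell$. Put $t_i=c_i'+a'$. Since $a'+b'=1$, a free top moves with velocity $t_i$ and a free bottom with velocity $t_i-1$. Pinned endpoints do not move.

**Lemma 5.** For every $j$,
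$$\sum_{i\ne j}x_it_i\ge0\qquad\text{and}\qquad\sum_{i\ne j}y_i(1-t_i)\ge0 .$$

*Proof.* Differentiating (3) gives $c_i'=x_it_i-y_i(1-t_i)$ and $\sum_ic_i'=b'-a'$. The first identity yields
$$t_i=\frac{a'-y_i}{1-x_i-y_i},\qquad 1-t_i=\frac{b'-x_i}{1-x_i-y_i}.$$
The first claim is clear if $t_i\ge0$ for all $i\ne j$. Otherwise $t_h<0$ for some $h\ne j$, and then $y_h>a'$. By (4), $b'>1-y_h>x_i$ for every $i$, so every $1-t_i$ is positive. Since $\sum_{i\ne j}c_i'=(1-t_j)-a'$, we get
$$\sum_{i\ne j}x_it_i=\sum_{i\ne j}y_i(1-t_i)+(1-t_j)-a'\ \ge\ y_h-a'>0 .$$
The second claim follows by exchanging $(x,a,t)$ with $(y,b,1-t)$. ∎

**Step 4: comparison with an arbitrary attack.**

**Proposition 1.** For every peeling set $D$ and all large $\ell_1$,
$$\Psi(D\cap K^0)\le\int_{\ell_0}^{\ell_1}\omega+O(\ell_0^{k-1})\qquad\text{as }\ell_0\downarrow0,$$
where the integral is taken along $\ell\mapsto K^0_\ell$.

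*Proof.* Starting from $K^0$, perform the cuts of $D$ by moving one face at a time at unit speed. Stop as soon as a side collapses or the top or bottom corner reaches $H$. Continue as follows, still moving one face at a time.

- If the top corner lies on $H$, then $\Psi\le0$ on the remaining box. Discard it all by raising the bottom faces to that corner.
- If the bottom corner lies on $H$, then $\Psi\ge0$ on the remaining box. Keep it all by lowering the top faces to that corner.
- Otherwise a side has collapsed. Shrink the box to one of its points on $H$, which contributes nothing.

This gives a shrinking path $\bar K(\tau)$, $0\le\tau\le\tau_1$, that ends at a point of $H$. It satisfies
$$\Psi(D\cap K^0)\le-\int_{\bar K(\cdot)}\omega.\tag{5}$$
By Lemma 4, the surface $(\tau,\ell)\mapsto\bar K(\tau)_\ell$ is Lipschitz on $[0,\tau_1]\times[\ell_0,\ell_1]$. Write a dot for $\partial_\tau$.

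*The sign of $d\omega$.* The pullback of $d\omega$ is $\mathcal C\,d\tau\wedge d\ell$, where
$$\mathcal C=\sum_{i\ne j}G_{ij}\big(\dot A_iB_j'-A_i'\dot B_j\big).$$
Define the slacks $\alpha_i=c_i+a-A_i\ge0$ and $\beta_j=B_j-c_j+b\ge0$. By (3), the last factor in (1) equals $e^\varepsilon(e^{\beta_j-\alpha_i}-1)$.

If top $i$ and bottom $j$ are both free, then $G_{ij}=0$. If both are pinned, then $A_i'=B_j'=0$. So only mixed pairs contribute.

Fix a pinned top $i$, so that $\dot A_i\le0$. For each free bottom $j$, (2) gives $p_j(B_j)=y_jP_j(I_j)/(1-e^{-b})$. These terms sum to
$$e^\varepsilon p_i(A_i)\prod_{l\ne i}P_l(I_l)\cdot\frac{1-e^{-\alpha_i}}{1-e^{-b}}\cdot\dot A_i\sum_{j\ne i}y_j(1-t_j).$$
Now fix a pinned bottom $j$, so that $\dot B_j\ge0$. For each free top $i$, (2) gives $p_i(A_i)=x_iP_i(I_i)/(e^a-1)$. These terms sum to
$$-e^\varepsilon p_j(B_j)\prod_{l\ne j}P_l(I_l)\cdot\frac{e^{\beta_j}-1}{e^a-1}\cdot\dot B_j\sum_{i\ne j}x_it_i .$$
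Both expressions are nonpositive by Lemma 5. Hence $\mathcal C\le0$.

*The edge $\ell=\ell_0$.* Put $v_i=\dot c_i+\dot a$, the velocity of the free endpoints of side $i$. Put $\gamma_i=1/(1-x_i-y_i)\ge1$. Since $\dot b=-\dot a$, differentiating $c_i=L_i(I_i)$ gives
$$v_i=\gamma_i(\dot a+d_i),$$
where $d_i$ is the contribution to $\dot c_i$ of a moving pinned endpoint.

At most one $d_i$ is nonzero. It satisfies $|\gamma_id_i|\le1$, because $\kappa_i^++\kappa_i^-\le1$. The last equation of (3) gives $\sum v_i=(k-2)\dot a$, that is,
$$\Big(2+\sum_i(\gamma_i-1)\Big)\dot a=-\sum_i\gamma_id_i .$$
The bracket exceeds every $\gamma_i$, so $|\gamma_i\dot a|\le1$ and $|v_i|\le2$. Thus every $A_i$ is $2$-Lipschitz in $\tau$, for each $\ell$. At $\ell=\ell_0$ all sides have length at most $\ell_0$, so $F_i=O(\ell_0^{k-1})$. This edge therefore contributes $O(\ell_0^{k-1})$.

*Stokes' theorem.* It applies to Lipschitz maps, by mollification. The edge $\tau=\tau_1$ is constant, the edge $\tau=0$ is $K^0_\ell$, and the edge $\ell=\ell_1$ is $\bar K(\tau)$. Therefore
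$$0\ \ge\ \iint\mathcal C\,d\tau\,d\ell\ =\ -\int_{K^0_{(\cdot)}}\omega-\int_{\bar K(\cdot)}\omega+O(\ell_0^{k-1}).$$
Combining this with (5) proves the proposition. ∎

**Step 5: conclusion.** Suppose all $p_i$ are equal and $K^0$ is a cube. By uniqueness in Lemma 4, each $K^0_\ell$ is a cube. Lemma 5 then reads $xt\ge0$ and $y(1-t)\ge0$, so these cubes grow with $\ell$.

Whether a point enters growing cubes through a top face depends only on its minimum and maximum. The integral in Proposition 1 is therefore at most the supremum of $\Psi$ over subsets of $K^0$ determined by those two values. Letting $\ell_0\downarrow0$ bounds $\Psi(D\cap K^0)$ by that supremum.

For a general log-concave $p$, let $\varphi_n$ be the $\mathcal N(0,1/n)$ density. Apply the above to
$$p^{(n)}(z)=(p*\varphi_n)(z)\,e^{-z^2/n},\qquad K^0=[-n,n]^k .$$
Convolution preserves log-concavity, so $(\log p^{(n)})''<0$. After truncation to $[-n,n]$, the functions $p^{(n)}$ and $e^zp^{(n)}$ converge in $L^1$ to $p$ and $q$. The corresponding signed measures converge to $\Psi$ in total variation. Hence $\Psi(D)\le\Delta_k(\varepsilon)$ for every peeling set $D$. Lemmas 1(a) and 2 complete the proof. ∎

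### C. Proof of Theorem 2

Since $p(-z)=e^zp(z)$, the function $(\log p)''$ is even. It is therefore positive on some nondegenerate compact interval $I^*=[B^*,A^*]\subset(0,\infty)$.

Put $\kappa=\kappa^++\kappa^-$, the derivative of $L$ under translation of the interval. Then
$$\kappa(I^*)=1+\mathbb E_Q[(\log p)'\mid I^*]-\mathbb E_P[(\log p)'\mid I^*]>1,$$
because $(\log p)'$ and $q/p$ are both strictly increasing on $I^*$.

Take $\varepsilon=\Gamma(B^*,A^*)>0$. Then $I^*$ is the interval of Lemma 2 with $\ell=|I^*|$. By the implicit function theorem, $A_\ell$ and $B_\ell$ are smooth for $\ell>0$, with $A'>0>B'$ and $A'-B'=1$.

Let $\psi\not\equiv0$ be a smooth bump supported near $\ell=|I^*|$, where $\kappa>1$. Let $h=(1,-1,0,\dots,0)$. Translate side $i$ of the cube $[B_\ell,A_\ell]^k$ by $uh_i\psi(\ell)$.

For small $u$ the boxes remain strictly nested. They define signed scores $s_i$, equal to $\ell$ at the top of side $i$ and to $-\ell$ at its bottom. Let $V(u)=\Psi(D(s))$. Then $V(0)=\delta^{\rm rep}(\varepsilon)$ by Lemma 2, and $V(u)\le\delta^{\rm grid}(\varepsilon)$ by Lemma 1(c).

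Formula (1) does not require log-concavity. With Stokes' theorem it gives
$$V'(u)=\int\psi\sum_{i\ne j}G_{ij}\,(h_iB'-h_jA')\,d\ell .$$
Since $\sum h_l=0$, the exponent in (1) is $\varepsilon+u\psi(1-\kappa)(h_i+h_j)+O(u^2)$. Also,
$$\sum_{i\ne j}(h_i+h_j)(h_iB'-h_jA')=2(k-2)(B'-A')=-2(k-2).$$
With $w=e^\varepsilon p(A_\ell)p(B_\ell)P([B_\ell,A_\ell])^{k-2}>0$, we obtain
$$V'(u)=2(k-2)\,u\int w\,\psi^2(\kappa-1)\,d\ell+O(u^2).$$
This is positive for small $u>0$, so $V(u)>V(0)$. ∎

### D. Proof of Theorem 3

**Reduction to bits.** First let $\delta_0=0$. In the model of Section II-A, the magnitudes $|z_i|$ are independent of the signs and have the same law under $P$ and $Q$. Condition on them, and let $x_i=\mathbf 1\{z_i>0\}$.

A peeling set then becomes a decision list on these bits. Each rule is "accept if $x_i=1$" or "reject if $x_i=0$", each bit is used at most once, and the list ends with a default. Conversely, every such list is a peeling set.

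For $u\in\mathbb R$, let $V_j(u)$ be the maximum of $Q^j(D)-e^uP^j(D)$ over lists on $j$ bits. By Lemma 1(a), $\delta^{\rm grid}(\varepsilon)=V_k(\varepsilon)$. We have $V_0(u)=(1-e^u)_+$. Splitting on the first rule gives $V_j=\max(R_j,C_j)$, where
$$R_j(u)=rV_{j-1}(u-\varepsilon_0),\qquad C_j(u)=r-e^u\bar r+\bar rV_{j-1}(u+\varepsilon_0).$$

**The optimal rule.** We claim that $V_j=R_j$ for $u\ge0$ and $V_j=C_j$ for $u\le0$. For $j=1$, this follows from $R_1(u)=(r-e^u\bar r)_+$.

For $j\ge2$, expand once more:
$$R_j(u)\ge r^2-e^u\bar r^2+r\bar rV_{j-2}(u),\qquad C_j(u)\ge r-e^u\bar r+r\bar rV_{j-2}(u).$$
By induction, the first is an equality for $u\le\varepsilon_0$, and the second for $u\ge-\varepsilon_0$. The first right-hand side minus the second is $r\bar r(e^u-1)$. This proves the claim.

**Solving the recursion.** Applying the claim repeatedly gives $V_k(\varepsilon)=0$ if $n\ge k$. Otherwise it gives $V_k(\varepsilon)=r^nV_{k-n}(u)$, where $u=\varepsilon-n\varepsilon_0\in[0,\varepsilon_0)$. For such $u$,
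$$V_0=0,\qquad V_1=r-e^u\bar r,\qquad V_j=r^2-e^u\bar r^2+r\bar rV_{j-2}.$$
Summing the geometric series and using $r^ne^u=e^\varepsilon\bar r^{\,n}$ gives the stated formula.

**Approximate DP.** For $\delta_0>0$, the cube $[-1,1]^k$ contributes at most $(1-\delta_0)^kV_k(\varepsilon)$ to $\Psi(D)$. Its complement contributes at most $1-(1-\delta_0)^k$. Both bounds are attained by first accepting every slab $\{z_i>1\}$, then rejecting every slab $\{z_i<-1\}$, and then following the optimal list.

**Repetition.** Let $\delta_0=0$. The likelihood ratio of $(\min,\max)=(B,A)$ is $e^{\pm k\varepsilon_0}$ when both have sign $\pm$. When $B<0<A$, it is
$$\Big(\frac{rA+\bar r|B|}{\bar rA+r|B|}\Big)^{k-2}.$$
So $\{A+B>0\}$ is an optimal event at $\varepsilon=0$. It says that the coordinate of largest magnitude is positive, which has probability $r$ under $Q^k$ and $\bar r$ under $P^k$. Lemma 1(b) gives $\delta^{\rm rep}(0)\le r-\bar r$, and a constant score attains this. ∎

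### E. Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Rescale so that $P=\mathcal N(0,1)$ and $Q=\mathcal N(\mu_k,1)$, and let $\Phi$ be the standard normal distribution function. Put
$$U=k(1-\Phi(\max_i z_i)),\qquad V=k\,\Phi(\min_i z_i).$$
Under $P^k$, the pair $(U,V)$ has density $(1-1/k)(1-(u+v)/k)^{k-2}$, which tends to $e^{-u-v}$.

For fixed $(u,v)$, the corresponding maximum $x$ and minimum $y$ satisfy $x\sim-y\sim\sqrt{2\log k}$. The density under $Q^k$ is
$$(1-1/k)\,e^{\mu_k(x+y)-\mu_k^2}\big(\Phi(x-\mu_k)-\Phi(y-\mu_k)\big)^{k-2}.$$
By Mills' ratio, this tends to $\exp(-e^\lambda u-e^{-\lambda}v)$. Both limits are probability densities, so Scheffé's lemma gives convergence in total variation.

Under the limiting alternative, the privacy loss is
$$Z=(e^\lambda-1)E_1-(1-e^{-\lambda})E_2,$$
with $E_1,E_2$ independent standard exponentials. For $\varepsilon\ge0$,
$$\Pr[Z>\varepsilon]=\frac{e^{-\varepsilon/(e^\lambda-1)}}{1+e^{-\lambda}}.$$
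The overshoot above $\varepsilon$ is exponential with mean $e^\lambda-1$. Hence
$$\Delta_k(\varepsilon)\to\mathbb E(1-e^{\varepsilon-Z})_+=(1-e^{-\lambda})\Pr[Z>\varepsilon].$$
This is the stated limit, and Theorem 1 finishes the proof. ∎

*Proof of Corollary 2.* The proofs of Lemma 1(a) and 1(c) apply unchanged with a separate model for each candidate. Apply Proposition 1 with $\varepsilon=0$ and $K^0=[-R,R]^k$.

By symmetry, $L_i([-x,x])=0$. So $c_i=0$ and $a=b=\ell/2$ solve (3), and the balanced boxes are the cubes $[-x,x]^k$ with $x=\min(\ell/2,R)$. On these cubes,
$$F_i=(q_i(x)-p_i(x))\prod_{j\ne i}P_j([-x,x]).$$
Letting $\ell_0\downarrow0$ and then $R\to\infty$ gives the upper bound. Lemma 1(c) with $s_i(z)=z$ attains it. ∎
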